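# CURVATURE AND VECTOR TRANSPORT CAN SLOW DOWN THE ε-SUBGRADIENT DIRECTION SEARCH FOR CONVEX FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The line search methods of Hosseini, Huang and Yousefpour collect transported subgradients until the shortest vector in their convex hull gives descent or has squared norm at most δ. Their bound on the number of subgradients is polynomial in 1/δ. We ask how far it can be improved for geodesically convex functions, with the exponential retraction, the identity as metric matrix and a fixed small search radius. With constant curvature and parallel transport, the count is polylogarithmic in fixed dimension. We prove polynomial lower bounds in dimension at least three in two situations. In the first, the curvature is constant and an isometric locking transport differs from parallel transport at the search radius. In the second, the manifold is rotationally symmetric and its tangential curvature has nonzero derivative at the current point. There the bound holds for every $C^1$ isometric locking transport, including exact parallel transport.

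*Key words and phrases.* Riemannian manifolds, Convex functions, Descent directions, Vector transport, Lower bounds.

*AMS Subject Classifications:* 49J52, 65K05, 53B20, 90C60.

## 1. Introduction

This paper studies the cost of finding one descent direction for a nonsmooth function on a Riemannian manifold. The minimization algorithms of [11] perform this computation before every line search.

On a linear space the procedure is as follows. Given a point $x$ and some subgradients of $f$ from within distance $\varepsilon$, let $g$ be the shortest vector in their convex hull. One stops if $\|g\|^2\le\delta$, or if
$$f(x-\varepsilon g/\|g\|)-f(x)\le -c\varepsilon\|g\|,$$
where $c\in(0,1)$. Otherwise one adds a subgradient from the segment just tested and repeats.

On a manifold the subgradients must first be moved to $T_xM$. The analysis in [11] allows any isometric vector transport that satisfies the locking condition of [12]. For a 1-Lipschitz function and the identity as metric matrix, the proof of [11, Theorem 2.15] bounds the number of iterations by $O(\delta^{-1}\log(1/\delta))$. With the exponential retraction, neither the curvature nor the choice of transport enters this bound. We show that for convex functions each of them can decide whether the true cost is polylogarithmic or polynomial.

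**Contribution.** We use the exponential retraction and the identity matrix, fix the manifold, the point and a sufficiently small $\varepsilon$, and let $\delta\to0$. The objective is convex on the ball of radius $2\varepsilon$. How small $\varepsilon$ must be depends on the exponent $\gamma$ below.

First, as a benchmark, we show that parallel transport needs $O(\log^{3n+3}(1/\delta))$ subgradients on $n$-dimensional manifolds of constant curvature and on all surfaces (Theorem 2.5).

Second, in constant curvature and dimension $n\ge3$, every isometric locking transport that differs from parallel transport at some vector of length $\varepsilon$ needs $\Omega(\delta^{-\gamma})$ subgradients in the worst case, for any $\gamma<1/2$ (Theorem 3.5). Left translation on $SO(3)$ is an example.

Third, and this is the main result, curvature alone has a similar effect. Consider a rotationally symmetric manifold of dimension $n\geq3$, at a point where the tangential curvature has nonzero derivative. Every $C^1$ isometric locking transport, parallel transport included, needs $\Omega(\delta^{-\gamma})$ subgradients in the worst case, for any $\gamma<1/6$ (Theorem 3.7). This yields a characterization of the polylogarithmic case among such manifolds and transports (Corollary 3.8).

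The main result comes from a mismatch of orders. Tilting a certain convex hypersurface by an angle $\theta$ violates its convexity only by $O(\theta^2)$, but its transported normals acquire a tangential component of order $\theta$. The algorithm can then be made to creep along the hypersurface for about $1/\theta$ iterations.

Section 2 states the algorithm and proves the upper bound. Sections 3.1 and 3.2 turn a nearly convex hypersurface into a slow run, and Sections 3.3 and 3.4 deduce the lower bounds. Section 4 gives examples.

**Previous Work.** The direction search goes back to Goldstein [8] and Wolfe [16]. The version studied here was developed in [15, 9, 11]. Euclidean complexity bounds for related procedures appear in [17, 4]. In particular, the cutting plane method of [4] needs only $O(n\log(1/\delta))$ separating subgradients. Our lower bounds concern the shortest-vector rule of [11], not all algorithms.

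The lower bounds for convex hull methods in [13] use a growing dimension, and those for Goldstein stationarity in [7] use nonconvex functions. Curvature-dependent lower bounds for convex optimization [10, 3] exploit large negatively curved domains. Our examples are convex, exist in dimension three and live in arbitrarily small balls. Upper estimates for transport errors are used in Riemannian bundle methods [2, 5], and restrictions that variable curvature places on convex sets are studied in [14]. We know of no earlier result in which transport errors change the cost of this search from polylogarithmic to polynomial. We claim no novelty for the flat case of the benchmark.

## 2. The descent direction algorithm for convex functions

Let $M$ be a smooth complete Riemannian manifold of dimension $n\ge2$. For $\eta\in T_xM$, let $\mathcal P_\eta$ denote parallel transport along $t\mapsto\exp_x(t\eta)$, $0\le t\le1$.

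**Definition 2.1** (Admissible transport). *An admissible transport is a family of linear isometries $\mathcal T_\eta:T_xM\to T_{\exp_x\eta}M$, continuous in $\eta$, with $\mathcal T_0=\mathrm{id}$ and $\mathcal T_\eta\eta=\mathcal P_\eta\eta$.*

These are the isometry and locking conditions of [11] for the exponential retraction. We always take $\varepsilon$ so small that $B(x,2\varepsilon)$ is strongly convex. If $f$ is geodesically convex on this ball, its Clarke subgradients satisfy
$$f(z)\ge f(y)+\langle\xi,\exp_y^{-1}z\rangle,\qquad \xi\in\partial f(y),\quad y,z\in B(x,2\varepsilon).\tag{2.1}$$
The set $\partial_\varepsilon f(x)$ is the closed convex hull of the sets $\mathcal T_\eta^{-1}\partial f(\exp_x\eta)$ with $\|\eta\|\le\varepsilon$.

---

**Algorithm 1** The direction search of [11] for a convex function

**Input:** $x$, $\varepsilon$, constants $\delta,c\in(0,1)$ and $v_0\in\partial_\varepsilon f(x)$. For $k=1,2,\dots$:

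1. Let $g_k$ be the shortest vector in $\operatorname{conv}\{v_0,\dots,v_{k-1}\}$. If $\|g_k\|^2\le\delta$, stop.
2. Put $u_k=-g_k/\|g_k\|$ and $y_k=\exp_x(\varepsilon u_k)$. If $f(y_k)-f(x)\le-c\varepsilon\|g_k\|$, stop.
3. Choose $\xi_k\in\partial f(y_k)$ and put $v_k=\mathcal T_{\varepsilon u_k}^{-1}\xi_k$.

---

Whenever Step 3 is reached, (2.1) and locking give
$$\varepsilon\langle v_k,u_k\rangle\ge f(y_k)-f(x)>-c\varepsilon\|g_k\|.\tag{2.2}$$
Hence the bisection in [11, Algorithm 3] accepts its first trial point, which is $y_k$. So Algorithm 1 is exactly [11, Algorithm 4] with $P=I$ and the exponential retraction.

**Definition 2.2** (Worst-case cost). *For fixed $M$, $\mathcal T$ and $c$, let $N(x,\varepsilon,\delta)$ be the supremum of the number of executions of Step 3, over all runs on 1-Lipschitz functions that are convex on $B(x,2\varepsilon)$.*

We will use a dual description of the iterates. The system
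$$A_l(w):=\langle v_l,w\rangle+1\le0,\qquad 0\le l<k,\tag{2.3}$$
is solvable if and only if $g_k\ne0$, and then its shortest solution is $w_k=-g_k/\|g_k\|^2$. Indeed, $\langle v_l,g_k\rangle\ge\|g_k\|^2$ for $l<k$, and every solution satisfies $\langle g_k,w\rangle\le-1$.

In the rest of this section, consider a run as in Definition 2.2 that executes Step 3 for $k=1,\dots,N$. Put $H_k=A_k(w_k)$. Then $\|v_l\|\le1$, the norms $\|w_k\|<\delta^{-1/2}$ are nondecreasing, and by (2.2)
$$1-c<H_k<1+\delta^{-1/2}.\tag{2.4}$$

### 2.1. Comparing two cuts

**Lemma 2.3.** *Suppose that $M$ has constant curvature or dimension two, that $\varepsilon$ is sufficiently small, and that $\mathcal T_\eta=\mathcal P_\eta$ for all $\eta\in T_xM$ of length $\varepsilon$. With $C_0=4+1/(1-c)$,*
$$A_l(w_k)\le C_0(H_k+H_l),\qquad 1\le k\le l\le N.\tag{2.5}$$

*Proof.* Put $\eta=\varepsilon u_l$ and $\Theta(\eta')=\mathcal P_\eta^{-1}\exp_{y_l}^{-1}\exp_x\eta'$. For small $\varepsilon$ we have $\|D\Theta-I\|\le1/2$ on the ball of radius $\varepsilon$, and $\Theta(t\eta)=(t-1)\eta$. Moreover, $\Theta$ preserves every plane containing $\eta$, because such a plane exponentiates to a totally geodesic surface.

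Write $\varepsilon u_k=t\eta+\eta^\perp$ with $\eta^\perp\perp\eta$. It follows that
$$\Theta(\varepsilon u_k)=(t-1+b_2)\eta+(1+b_1)\eta^\perp=\varepsilon(\alpha u_k-\beta u_l),$$
where $|b_1|,|b_2|\le1/2$, $\alpha=1+b_1\ge1/2$ and $\beta=1+tb_1-b_2\in[0,2]$. Applying (2.1) at $y_l$, and then (2.2), gives
$$\alpha\langle v_l,u_k\rangle\le\frac{f(y_k)-f(y_l)}{\varepsilon}+\beta\langle v_l,u_l\rangle\le\frac{H_k-1}{\|w_k\|}+\frac{c+2H_l}{\|w_l\|}.$$
Since $\|w_k\|\le\|w_l\|$, we get $\langle v_l,w_k\rangle\le2H_k+4H_l$. Now use (2.4). □

### 2.2. Counting the iterations

By the optimality conditions and Carathéodory's theorem,
$$w_k=-\sum_{l<k}\lambda_{kl}v_l,\qquad\lambda_{kl}\ge0,\qquad\lambda_{kl}A_l(w_k)=0,$$
with at most $n$ nonzero multipliers for each $k$. Fix such multipliers. The determinant argument in the next proof is familiar from barycentric spanners [1].

**Lemma 2.4.** *Assume (2.5), and put $\mathcal L=\log(2/\delta)$. Every interval $I\subset\{1,\dots,N\}$ can be partitioned into $O(\mathcal L^3)$ intervals $J$ with the following property. Either $J$ is a singleton, or for each $k\in J$ there is $l\in I\setminus J$ with $\lambda_{kl}>0$. The implied constant depends only on $n$ and $c$.*

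*Proof.* Put $t_k=\|w_k\|^2$. For every $w$,
$$2\sum_l\lambda_{kl}A_l(w)=2\langle w_k,w_k-w\rangle=t_k-\|w\|^2+\|w-w_k\|^2.$$
Take $w=w_j$ with $j\ge k$, and $w=w_i$ with $i<k$. Using (2.3) and (2.5), we obtain
$$2\sum_l\lambda_{kl}|A_l(w_j)|+\|w_j-w_k\|^2=t_j-t_k,\tag{2.6}$$
$$t_k-t_i\le2C_0\sum_{i\le l<k}\lambda_{kl}(H_i+H_l).\tag{2.7}$$
In particular $t_{k+1}-t_k\ge\|w_{k+1}-w_k\|^2\ge(1-c)^2$. We subdivide $I$ three times.

First, scan $I$ from the left and start a new interval whenever $H_k$ is less than half its value at the start of the current interval. By (2.4), this gives $O(\mathcal L)$ intervals. On one of them, with first index $i$, we have $H_i\le2H_l$ throughout.

Second, separate $i$ as a singleton and put $\omega=1/(6C_0n(n+1))$. Divide the remaining indices into $O(\mathcal L)$ windows, on each of which $\theta\le t_k-t_i<(1+\omega)\theta$ for some $\theta>0$. By (2.7), each $k$ in a window has an index $l=l(k)\in[i,k)$ with $\lambda_{kl}H_l\ge\theta/(6C_0n)$. Then (2.6) gives
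$$|A_{l(k)}(w_j)|\le\frac{H_{l(k)}}{2n+2}\qquad\text{for all }j\ge k\text{ in the window}.\tag{2.8}$$

Third, let $k_0$ be the first index of the window. Let $k_m$ be the first $k>k_{m-1}$ in the window with $l(k)\ge k_{m-1}$, and suppose this defines $k_1,\dots,k_q$. Start a new interval at each $k_m$. These intervals have the required property, so it remains to prove $q=O(\mathcal L)$.

Put $l_m=l(k_m)\in[k_{m-1},k_m)$, and define vectors in $\mathbb R^{n+1}$ by
$$z_m=(w_{l_m},1),\qquad b_m=(v_{l_m},1)/H_{l_m}.$$
For $1\le m\le q+1$, let $Z_m$ consist of $z_m,\dots,z_q$ and the coordinate vectors multiplied by $(1-c)/(2n+2)$. Let $D_m>0$ be the largest absolute determinant of $n+1$ vectors from $Z_m$.

We have $\langle b_m,z_m\rangle=1$. By (2.4) and (2.8), $|\langle b_m,z\rangle|\le1/(2n+2)$ for $z\in Z_{m+1}$. Hence the expansion of $z_m$ in a basis attaining $D_{m+1}$ has a coefficient of modulus at least $2$. By Cramer's rule, $D_m\ge2D_{m+1}$. Since $D_1\le(1+\delta^{-1/2})^{n+1}$ and $D_{q+1}$ depends only on $n$ and $c$, we get $q=O(\mathcal L)$. □

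**Theorem 2.5.** *Under the assumptions of Lemma 2.3,*
$$N(x,\varepsilon,\delta)\le C\log^{3n+3}(2/\delta),$$
*where $C$ depends only on $n$ and $c$.*

*Proof.* Apply Lemma 2.4 to $I_0=\{1,\dots,N\}$, then to each resulting interval, for $n+1$ rounds in all. This produces $O(\mathcal L^{3n+3})$ intervals. Suppose that one of them, $I_{n+1}\subset I_n\subset\dots\subset I_0$, is not a singleton. Then any $k\in I_{n+1}$ has a positive multiplier with index in each of the $n+1$ disjoint sets $I_j\setminus I_{j+1}$. This is impossible, so all the final intervals are singletons. □

## 3. Lower bounds on Riemannian manifolds

From now on $n\ge3$. Fix $x$ and a radius $\rho$ smaller than the injectivity radius at $x$. For $\nu\in T_xM$ define, on $B(x,\rho)$,
$$\ell_\nu(y)=\langle\nu,\exp_x^{-1}y\rangle,\qquad d(y)=\operatorname{dist}(x,y).$$
In normal coordinates, with Christoffel symbols $\Gamma_\eta$ at the point $\eta$,
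$$\operatorname{Hess}\ell_\nu(X,X)=-\langle\nu,\Gamma_\eta(X,X)\rangle,\qquad\Gamma_0=0,\qquad\Gamma_\eta(\eta,\eta)=0.\tag{3.1}$$
The algorithm sees the gradient of $\ell_\nu$ through the linear map
$$G_\eta\nu=\mathcal T_\eta^{-1}\operatorname{grad}\ell_\nu(\exp_x\eta).$$
Locking and continuity give, for small $\eta$,
$$\langle G_\eta\nu,\eta\rangle=\langle\nu,\eta\rangle,\qquad\|G_\eta-I\|\le1/2.\tag{3.2}$$

### 3.1. Nearly convex hypersurfaces

**Definition 3.1** (Defect). *A unit vector $\nu\in T_xM$ has defect at most $h$ if $\operatorname{Hess}\ell_\nu(X,X)\ge-h\|X\|^2$ for all vectors $X$ tangent to $\{\ell_\nu=0\}\cap B(x,\rho)$.*

We convert such a hypersurface into a convex function by means of a power and a weight. The device is borrowed from the construction of plurisubharmonic functions by Diederich and Fornæss [6].

**Lemma 3.2.** *Let $p>1$. There are $\Lambda,\varepsilon_0>0$, depending only on $M,x,\rho,p$, such that for every $\nu$ of defect at most $h\in(0,1]$ the function*
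$$F=\max\{\ell_\nu+2hd^2,0\}^p\,e^{\Lambda d^2}$$
*is $C^1$ and convex on $B(x,2\varepsilon_0)$.*

*Proof.* The expression in (3.1) is locally Lipschitz in $(\eta,X)$, uniformly in $\nu$. Projecting the coordinate vectors $\eta$ and $X$ onto $\nu^\perp$ moves them by $|\ell_\nu|$ and $|X\ell_\nu|$. Thus, for unit vectors $X$ on a sufficiently small ball,
$$\operatorname{Hess}\ell_\nu(X,X)\ge-2h-C(|\ell_\nu|+|X\ell_\nu|),$$
with $C$ independent of $h$ and $\nu$. Shrink the ball so that $\operatorname{Hess}d^2\ge3/2$ and $C(2d^2+4d)\le1$. Then $\zeta=\ell_\nu+2hd^2$ satisfies
$$\operatorname{Hess}\zeta(X,X)\ge-C(|\zeta|+|X\zeta|).$$
Where $\zeta>0$, put $T=X\zeta/\zeta$. If $2\Lambda d\le1$, then
$$\begin{aligned}\frac{\operatorname{Hess}F(X,X)}F&=p\frac{\operatorname{Hess}\zeta(X,X)}\zeta-pT^2+\Lambda\operatorname{Hess}d^2(X,X)+\big(pT+\Lambda X(d^2)\big)^2\\&\ge\Lambda-pC-p(C+2)|T|+p(p-1)T^2.\end{aligned}$$
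Choose $\Lambda$ so that the last line is nonnegative for all $T$, and then take $\varepsilon_0\le1/(4\Lambda)$. Along a geodesic, $F$ is nonnegative, $C^1$, and convex on each interval where it is positive. It is therefore convex. □

### 3.2. A slow run

The next proposition compares the defect $h$ with the tangential component $a$ of the transported normal.

**Proposition 3.3.** *Let $p>1$, and let $\varepsilon$ be sufficiently small in terms of $M,x,\rho,p,\mathcal T$. For every $\sigma\in(0,1]$ there is $b>0$ with the following property. Let $e,\nu,\tau\in T_xM$ be orthonormal and let $0<h\le ba$. Suppose that $\nu$ has defect at most $h$, and that*
$$\langle G_{\varepsilon u}\nu,\tau\rangle\le-2a\quad\text{for all unit }u\perp\nu\text{ with }\|u-e\|\le\sigma.\tag{3.3}$$
*Then $N(x,\varepsilon,\delta)\ge ba/h$ whenever $\delta\le(bah^p)^2$.*

The run constructed below starts with $v_0=\operatorname{grad}f(x)$, and $f$ is differentiable at every query point that we count. So no unfavorable choice among subgradients is involved.

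*Proof.* Take $\varepsilon\le1/8$ so small that Lemma 3.2 and (3.2) apply. For $y\in B(x,2\varepsilon)$ and $\xi\in T_yM$, put
$$q_{y,\xi}(z)=\langle\xi,\exp_y^{-1}z\rangle+\|\xi\|\operatorname{dist}(y,z)^2.$$
The Hessian of the first term is $O(\varepsilon\|\xi\|)$ on $B(x,2\varepsilon)$. Thus, for small $\varepsilon$, all these functions are convex and $2\|\xi\|$-Lipschitz on that ball, and $|q_{y,\xi}|\le\|\xi\|$ there.

Constants below are independent of $a,h,e,\nu,\tau$. By (3.2) and (3.3), $a\le1/4$. We take $b\le1$, so $h\le1$.

*Step 1: the objective.* Let $F_2$ be the function of Lemma 3.2 divided by $p(2h\varepsilon^2)^{p-1}e^{\Lambda\varepsilon^2}$, and put $\mu=\varepsilon^2h/p$. At $y=\exp_x(\varepsilon u)$, for a unit vector $u\perp\nu$, direct differentiation gives
$$F_2(y)=2\mu,\qquad V(u):=\mathcal T_{\varepsilon u}^{-1}\operatorname{grad}F_2(y)=G_{\varepsilon u}\nu+\kappa hu,$$
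where $\kappa=4\varepsilon(1+\Lambda\varepsilon^2/p)$. Take $b\le1/\kappa$. If also $\|u-e\|\le\sigma$, then (3.2) and (3.3) yield
$$\langle V(u),u\rangle=\kappa h,\qquad\langle V(u),\tau\rangle\le-a,\qquad0\le\langle V(u),\nu\rangle\le2.\tag{3.4}$$

Define
$$r=a\varepsilon\mu/8,\qquad v_0=-r(e-\nu),\qquad v_1=v_0-\mu\nu,$$
$$u_1=(e-\nu)/\sqrt2,\qquad y_1=\exp_x(\varepsilon u_1),$$
$$F_0=r+q_{x,v_0},\qquad F_1=3r+q_{y_1,\mathcal T_{\varepsilon u_1}v_1},\qquad f=\max\{F_0,F_1,F_2\}.$$
Then $f$ is convex on $B(x,2\varepsilon)$ and Lipschitz there with constant $L=C h^{1-p}$.

On this ball $F_0<3r<2\mu$ and $F_1\le\mu+5r<2\mu$. Also $F_2(x)=F_2(y_1)=0$, and
$$F_1(x)=3r-\varepsilon\langle v_1,u_1\rangle+\varepsilon^2\|v_1\|\le4r-\varepsilon\mu/2\le0.$$
Consequently:

- At $x$, only $F_0$ is active, with value $r$ and gradient $v_0$.
- At $y_1$, only $F_1$ is active, with value $3r$ and transported gradient $v_1$.
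- At $\exp_x(\varepsilon u)$ with unit $u\perp\nu$, only $F_2$ is active, with value $2\mu$ and transported gradient $V(u)$.

The descent test fails at points of the last two kinds. In particular, the run started with $v_0$ first queries $y_1$ and adds $v_1$.

*Step 2: the iterates.* Ignore the test on $\|g_k\|$ for the moment, and put $\Delta=(2\kappa h+r)/a$. We claim that for $2\le k\le2+\sigma/\Delta$,
$$rw_k=e+z_k,\qquad z_k\perp e,\nu,\qquad\|z_k\|\le(k-2)\Delta.\tag{3.5}$$
This implies $u_k\perp\nu$ and $\|u_k-e\|\le\sigma$, so that $v_k=V(u_k)$ satisfies (3.4).

Assume the claim for smaller indices. Let $z_k$ be the shortest vector $z\perp e,\nu$ with
$$\langle v_i,e+z\rangle\le-r,\qquad2\le i<k.$$
Thus $z_2=0$. For $k>2$, the vector $z_{k-1}+\Delta\tau$ is feasible. Indeed, moving along $\tau$ preserves the old inequalities, and
$$\langle v_{k-1},e+z_{k-1}+\Delta\tau\rangle\le2\kappa h-a\Delta=-r.$$
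Hence $\|z_k\|\le(k-2)\Delta\le1$.

It remains to show that $W=e+z_k$ is the shortest solution in all of $T_xM$ of $\langle v_i,W\rangle\le-r$, $0\le i<k$. The constraints $i=0,1$ hold with equality. The optimality conditions for $z_k$ give multipliers $\lambda_i\ge0$, $2\le i<k$, supported on active constraints, and numbers $\alpha,\beta$ with
$$W+\sum_{i\ge2}\lambda_iv_i=\alpha e+\beta\nu.$$
Taking inner products with $\tau$, $\nu$ and $W$ in turn, and using (3.4), we find
$$\sum_{i\ge2}\lambda_i\le\frac1a,\qquad0\le\beta\le\frac2a,\qquad\alpha=\|W\|^2-r\sum_{i\ge2}\lambda_i\ge\frac12.$$
Put $\lambda_1=(\alpha+\beta)/\mu$ and $\lambda_0=\alpha/r-\lambda_1$. Both are nonnegative, because $\alpha+\beta\le5\alpha/a$ and $r\le a\mu/5$. Moreover $\lambda_0v_0+\lambda_1v_1=-\alpha e-\beta\nu$. Thus $W+\sum_{i\ge0}\lambda_iv_i=0$, which is the required optimality condition. This proves (3.5).

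*Step 3: the count.* In all these iterations $\|g_k\|\ge r/\sqrt2$. Since $r\le h$, there are at least
$$\frac\sigma\Delta\ge\frac{\sigma}{2\kappa+1}\cdot\frac ah$$
of them. Replace $f$ by $f/L$ and extend it to a 1-Lipschitz function on $M$. This changes neither the directions nor the outcomes of the descent tests. The test on $\|g_k\|$ does not stop the run if $\delta<r^2/(2L^2)$. Since $r/L$ is a constant multiple of $ah^p$, a sufficiently small $b$ completes the proof. □

### 3.3. Transports other than parallel transport

**Lemma 3.4.** *Let $p$ and $\varepsilon$ be as in Proposition 3.3. Suppose that $\nu$ has defect zero and that $G_{\varepsilon e}\nu$ is not a multiple of $\nu$ for some unit vector $e\perp\nu$. Then $N(x,\varepsilon,\delta)=\Omega(\delta^{-1/(2p)})$ as $\delta\to0$.*

*Proof.* By (3.2), the component of $G_{\varepsilon e}\nu$ orthogonal to $\nu$ is also orthogonal to $e$. Let $\tau$ be the unit vector opposite to this component. By continuity, (3.3) holds for some fixed $a,\sigma>0$. Apply Proposition 3.3 with $h$ defined by $\delta=(bah^p)^2$. □

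**Theorem 3.5.** *Let $M$ have constant curvature and dimension $n\ge3$, let $\mathcal T$ be admissible, and let $x\in M$ and $0<\gamma<1/2$. For every sufficiently small $\varepsilon$ the following holds. If $\mathcal T_\eta\ne\mathcal P_\eta$ for some $\eta\in T_xM$ of length $\varepsilon$, then*
$$N(x,\varepsilon,\delta)=\Omega(\delta^{-\gamma})\qquad\text{as }\delta\to0.$$

*Proof.* The two transports agree on $\eta$, so they differ on some unit vector $\nu\perp\eta$. The hypersurface $\{\ell_\nu=0\}$ is totally geodesic, so $\nu$ has defect zero. Its unit normal is parallel, so $G_\eta\nu$ is a positive multiple of the unit vector $\mathcal T_\eta^{-1}\mathcal P_\eta\nu$. This vector is not $\nu$, and by (3.2) it is not $-\nu$. Apply Lemma 3.4 with $p=1/(2\gamma)$. □

### 3.4. Variable curvature

We call $M$ *rotationally symmetric* if it is $\mathbb R^n$ or $S^n$ with a smooth complete metric that has the form
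$$ds^2+\psi(s)^2g_{S^{n-1}}$$
in polar coordinates about a pole. The sectional curvatures of the planes containing $\partial_s$ and of the planes orthogonal to $\partial_s$ are, respectively,
$$K_{\rm rad}=-\frac{\psi''}\psi,\qquad K_{\rm tan}=\frac{1-\psi'^2}{\psi^2}.$$
Differentiation gives
$$K_{\rm tan}'=2\frac{\psi'}\psi(K_{\rm rad}-K_{\rm tan}).\tag{3.6}$$

Let $x$ be a point, other than a pole, at which $K_{\rm tan}'\ne0$. Let $\nu_0=\pm\partial_s\in T_xM$, with the sign opposite to that of $K'_{\rm tan}$. Every orthogonal map of $T_xM$ that fixes $\nu_0$ is the differential of an isometry fixing $x$.

**Lemma 3.6.** *There are $\rho,C_1>0$ such that every unit vector at angle $\theta\in[0,1]$ from $\nu_0$ has defect at most $C_1\theta^2$.*

*Proof.* We first treat $\theta=0$. Let $u\perp\nu_0$ be a unit vector and put $y(t)=\exp_x(tu)$. Write $g_{S^{n-1}}=d\vartheta^2+\sin^2\vartheta\,g_{S^{n-2}}$, with $\vartheta=0$ at $x$. The metric becomes
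$$g_\Sigma+\varphi^2g_{S^{n-2}},\qquad g_\Sigma=ds^2+\psi^2d\vartheta^2,\qquad\varphi=\psi\sin\vartheta,$$
and $y(t)$ lies in a totally geodesic copy of $\Sigma$. A direct computation gives
$$\operatorname{Hess}_\Sigma\varphi=-\varphi\big(K_{\rm tan}\,g_\Sigma+(K_{\rm rad}-K_{\rm tan})\,ds^2\big).$$

Put $E(t)=\mathcal P_{tu}\nu_0$ and $m(t)=\langle E,\operatorname{grad}\varphi\rangle$, so that $m(0)=0$. Along the geodesic,
$$\varphi=t+O(t^2),\qquad ds(\dot y)=\frac{\psi'}\psi(x)\,t+O(t^2),\qquad ds(E)=ds(\nu_0)+O(t).$$
Since $E\perp\dot y$, (3.6) and the choice of sign give
$$m'(t)=\operatorname{Hess}_\Sigma\varphi(\dot y,E)=\tfrac12|K_{\rm tan}'(x)|\,t^2+O(t^3).$$

The function $\ell_{\nu_0}$ is constant on the $S^{n-2}$ factors, and its gradient at $y(t)$ is $(1+O(t))E(t)$. For a unit vector $Y$ tangent to such a factor at $y(t)$, the Hessian formula for warped products therefore yields
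$$\operatorname{Hess}\ell_{\nu_0}(Y,Y)=\frac{\langle\operatorname{grad}\ell_{\nu_0},\operatorname{grad}\varphi\rangle}\varphi=\tfrac16|K_{\rm tan}'(x)|\,t^2+O(t^3).\tag{3.7}$$

Now let $O_\theta$ be the rotation by $\theta$ in a plane containing $\nu_0$. Work in normal coordinates with the Euclidean norm, which is comparable to the Riemannian norm. For $\eta,X,X'\perp\nu_0$, put
$$\Phi_{\theta,\eta}(X,X')=-\langle O_\theta\nu_0,\Gamma_{O_\theta\eta}(O_\theta X,O_\theta X')\rangle.$$
By (3.1), this form represents the Hessian of $\ell_{O_\theta\nu_0}$ on the tangent spaces of its zero set. It is smooth in $(\theta,\eta)$ and vanishes at $\eta=0$. Hence
$$\|\Phi_{\theta,\eta}-\Phi_{0,\eta}\|\le C\theta\|\eta\|,$$
uniformly in the plane of rotation.

Let $\eta=tu$, and write a unit vector $X\perp\nu_0$ as $X=\alpha u+Y$ with $Y\perp u,\nu_0$. By (3.1), $\Phi_{\theta,\eta}(u,u)=0$ for all $\theta$. The reflection that reverses $Y$ shows that $\Phi_{0,\eta}(u,Y)=0$. By (3.7), $\Phi_{0,\eta}(Y,Y)\ge\beta t^2\|Y\|^2$ for $t<\rho$, with suitable $\beta,\rho>0$. Thus
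$$\begin{aligned}\Phi_{\theta,\eta}(X,X)&=\Phi_{0,\eta}(Y,Y)+(\Phi_{\theta,\eta}-\Phi_{0,\eta})(2\alpha u+Y,Y)\\&\ge\beta t^2\|Y\|^2-2C\theta t\|Y\|\ \ge\ -C^2\theta^2/\beta.\end{aligned}$$
This proves the lemma. □

**Theorem 3.7.** *Let $M$ be rotationally symmetric of dimension $n\ge3$, and let $x$ be a point, other than a pole, at which $K_{\rm tan}'\ne0$. Let $\mathcal T$ be any $C^1$ admissible transport, for example parallel transport, and let $0<\gamma<1/6$. Then, for every sufficiently small $\varepsilon$,*
$$N(x,\varepsilon,\delta)=\Omega(\delta^{-\gamma})\qquad\text{as }\delta\to0.$$

*Proof.* Define $p>1$ by $\gamma=1/(2+4p)$, and take $\rho$ from Lemma 3.6. The vector $\nu_0$ has defect zero. If $G_{\varepsilon u}\nu_0$ is not a multiple of $\nu_0$ for some unit $u\perp\nu_0$, then Lemma 3.4 gives a stronger bound. So assume that
$$G_{\varepsilon u}\nu_0\in\mathbb R\nu_0\qquad\text{for all unit }u\perp\nu_0.\tag{3.8}$$

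Choose $e,e'$ so that $e,e',\nu_0$ are orthonormal, and put $G=G_{\varepsilon e}$. Since $\mathcal T$ is isometric, $\|G\nu\|=\|\operatorname{grad}\ell_\nu(\exp_x(\varepsilon e))\|$ for every $\nu$. The expansion of the inverse metric in normal coordinates gives
$$\|G\nu_0\|=1+\tfrac16K_{\rm rad}(x)\varepsilon^2+O(\varepsilon^3),\qquad\|Ge'\|=1+\tfrac16K_{\rm tan}(x)\varepsilon^2+O(\varepsilon^3).$$
By (3.6), these two numbers differ for small $\varepsilon$. By (3.8) and (3.2), $G\nu_0=\lambda\nu_0$ with $\lambda=\|G\nu_0\|$. Hence
$$Z=Ge'-\lambda e'\ne0.$$
The reflection that reverses $e'$ shows that the gradients of $\ell_{e'}$ and $\ell_{\nu_0}$ are orthogonal at $\exp_x(\varepsilon e)$. Therefore $Z\perp\nu_0$. Also $Z\perp e$ by (3.2). Put $\tau_0=-Z/\|Z\|$.

Let $O_\theta$ rotate $\nu_0$ toward $e'$ by the angle $\theta$, fixing the orthogonal complement of their plane. For unit $u\perp\nu_0$ define
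$$\chi(\theta,u)=\langle G_{\varepsilon O_\theta u}\,O_\theta\nu_0,\ O_\theta\tau_0\rangle.$$
This function is $C^1$, and $\chi(0,u)=0$ by (3.8). Since $O_\theta e=e$,
$$\partial_\theta\chi(0,e)=\langle Ge'-\lambda e',\tau_0\rangle=-\|Z\|.$$
So there is $\sigma\in(0,1]$ such that $\chi(\theta,u)\le-\|Z\|\theta/2$ for $\|u-e\|\le\sigma$ and all small $\theta>0$.

Thus the orthonormal triple $e,O_\theta\nu_0,O_\theta\tau_0$ satisfies (3.3) with $a=\|Z\|\theta/4$. By Lemma 3.6 we may take $h=C_1\theta^2$, and $h\le ba$ for small $\theta$. Proposition 3.3 now gives constants $b_1,b_2>0$, independent of $\theta$, with
$$N(x,\varepsilon,b_1\theta^{2+4p})\ge b_2/\theta$$
for all small $\theta>0$. This is the assertion. □

**Corollary 3.8.** *Let $M$ be rotationally symmetric of dimension $n\ge3$, and let $\mathcal T$ be a $C^1$ admissible transport. The following are equivalent.*

*(a) $M$ has constant curvature, and at each $x$ we have $\mathcal T_\eta=\mathcal P_\eta$ for all sufficiently short $\eta\in T_xM$.*

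*(b) For each $x$ and all sufficiently small $\varepsilon$, $N(x,\varepsilon,\delta)=O(\log^{3n+3}(1/\delta))$ as $\delta\to0$.*

*(c) For each $x$ and all sufficiently small $\varepsilon$, $N(x,\varepsilon,\delta)=O(\delta^{-1/7})$ as $\delta\to0$.*

*Proof.* Theorem 2.5 shows that (a) implies (b), and (b) clearly implies (c).

Assume (c). By Theorem 3.7, $K_{\rm tan}$ is a constant $K$. By (3.6), $K_{\rm rad}=K$ on the closure of $\{\psi'\ne0\}$, a set that is nonempty because $\psi'\to1$ at the pole. Off this closure, $K_{\rm rad}=0$. A continuous function with at most two values on an interval is constant, so $K_{\rm rad}=K$ everywhere. Hence $M$ has constant curvature, and Theorem 3.5 gives the statement about $\mathcal T$. □

## 4. Examples

**The rotation group.** With a bi-invariant metric, $SO(3)$ has constant curvature. For skew-symmetric matrices $A$ and $\Xi$, left translation and parallel transport are given by
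$$\mathcal T_{XA}(X\Xi)=Xe^{A}\Xi,\qquad\mathcal P_{XA}(X\Xi)=Xe^{A/2}\Xi e^{A/2}.$$
Both are admissible, and they differ for every small $A\ne0$. For small $\varepsilon$, parallel transport needs $O(\log^{12}(1/\delta))$ subgradients by Theorem 2.5. Left translation needs $\Omega(\delta^{-0.49})$ in the worst case by Theorem 3.5.

**A Hadamard manifold.** Let $n\ge3$ and $\psi(s)=s+s^3$. Then
$$K_{\rm rad}=-\frac6{1+s^2},\qquad K_{\rm tan}=-\frac{6+9s^2}{(1+s^2)^2},\qquad K_{\rm tan}'=\frac{6s(1+3s^2)}{(1+s^2)^3}.$$
Theorem 3.7 applies at every point except the pole. By Theorem 2.5, parallel transport gives a polylogarithmic cost for the same $\psi$ with $n=2$. So three is the smallest dimension in which the effect occurs.

**Ellipsoids.** On a non-round ellipsoid of revolution of dimension $n\ge3$, the function $K_{\rm tan}$ is analytic and nonconstant. Theorem 3.7 therefore applies at almost every point, however close the ellipsoid is to a sphere. On the sphere itself, parallel transport gives a polylogarithmic cost.

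**Remark 4.1.** In the lower bounds the objective depends on $\delta$ and the constants depend on $\varepsilon$. They make no assertion about schedules in which $\varepsilon$ and $\delta$ decrease together, or about other retractions. We do not know whether the exponents $1/2$ and $1/6$ are optimal.
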